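\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Vb}{\bar{V}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
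\DeclareMathOperator{\tr}{tr}

\title{One Extra Expert: A Short Proof of Universal\\ Gradient-Variation Regret for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Yan, Yu, and Zhou (2025) showed that one algorithm, told nothing about the curvature of its smooth losses, can have regret $\O(\frac1\lambda\log V_T)$ for $\lambda$-strongly convex functions, $\O(\frac d\alpha\log V_T)$ for $\alpha$-exp-concave functions, and $\O(\sqrt{V_T})$ for convex functions, where $V_T$ is the gradient variation. Their proof and its later simplification by Yu and Zhao (2026) rest on an optimistic meta algorithm and three kinds of optimistic base learners. We give a proof that needs none of these. To a plain ensemble, made of fixed-rate Prod and follow-the-leader, we add one expert that proposes a gradient step from the last decision. The weight of this expert cannot grow quickly, and this forces the squared norms of the ensemble's feedback vectors to sum to at most twice the empirical gradient variation plus a constant. Ordinary gradient-norm bounds then give all three rates. The complete proof takes about two pages and quotes no regret bound. The algorithm uses one gradient per round and $\O(\log T)$ base learners, needs smoothness only on the feasible domain, is anytime, and has the RVU property. Its bounds hide no $\log\log T$ factor.
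\end{abstract}

\section{Introduction}
\label{sec:intro}
In online convex optimization (OCO), a learner repeatedly picks a point $\x_t$ in a compact convex set $\X\subseteq\mathbb{R}^d$ and pays $f_t(\x_t)$, where the convex function $f_t$ is not known in advance. Its performance after $T$ rounds is measured by the regret
\[
  \Reg_T=\sumT f_t(\x_t)-\min_{\x\in\X}\sumT f_t(\x).
\]
The classical rates are $\O(\sqrt T)$ for convex functions \citep{Zinkevich03}, and $\O(\frac d\alpha\log T)$ and $\O(\frac1\lambda\log T)$ for $\alpha$-exp-concave and $\lambda$-strongly convex functions \citep{HAK07}. Each rate was first obtained by an algorithm tuned to its own class.

\subsection{Universality and Adaptivity}
A \emph{universal} algorithm attains all three rates without being given the class or the curvature coefficient \citep{MetaGrad,Maler,USC}. The usual design is an ensemble, in which a meta algorithm combines base learners that make different guesses of the curvature. \citet{Asgari26} and \citet{Yang27} recently avoided the grid of guesses, with guarantees in terms of $T$ and the gradient norms.

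A second goal is \emph{adaptivity} to slowly changing losses. For smooth functions, one would like to replace $T$ by the gradient variation \citep{Chiang12},
\[
  V_T\triangleq\sum_{t=2}^T\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|^2 .
\]
The main theorem of \citet{ZYYZ25}, which extends \citet{Yan23,Yan24}, says that the two goals are compatible. A single algorithm with one gradient query per round can guarantee $\O(\frac1\lambda\log V_T)$, $\O(\frac d\alpha\log V_T)$, and $\O(\sqrt{V_T})$ regret on the three classes.

\subsection{Existing Proofs}
\citet{ZYYZ25} give two constructions. \textsf{UniGrad.Correct} has three layers and cancels the movement of its decisions by correction terms. It loses a factor $\sqrt{\log V_T}$ in the convex case, but it has the RVU (Regret bounded by Variation in Utilities) property that is used in games \citep{Syrgkanis15}. \textsf{UniGrad.Bregman} has two layers and attains the optimal rates, assuming smoothness on a neighborhood $\X_+$ of $\X$. The one-gradient versions are called \textsf{UniGrad++}.

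The simplest proof we know of is due to \citet{YuZhao26}. They add a multiple of $\x_t-\x_{t-1}$ to the gradient, which produces a negative movement term at almost no cost. This gives the optimal rates and the RVU property under smoothness on $\X$ alone. Their ensemble keeps the components of \textsf{UniGrad.Bregman}: the meta algorithm is \textsf{Optimistic-Adapt-ML-Prod} \citep{Wei16}, and the base learners are optimistic online Newton step and two versions of optimistic gradient descent. In all of these proofs, every component has to adapt to gradient variation on its own.

\subsection{Contributions and Techniques}
We prove the theorem with an ensemble in which gradient variation enters through a single scalar weight. Table~\ref{tab:main} compares the constructions. There are two parts.
\begin{itemize}
  \item \textbf{A gradient-step expert.} We average the base decisions with the point $\x_{t-1}-\nabla f_{t-1}(\x_{t-1})$ and project onto $\X$. The same computation defines a vector $\h_t$ that can stand in for the gradient. Up to a factor of two, the log-weight of the new expert is at least $\sum_t\|\h_t\|^2$ minus the empirical gradient variation. An upper bound on this weight therefore bounds $\sum_t\|\h_t\|^2$, for all three classes at once. This is the new step.
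  \item \textbf{A plain ensemble.} It remains to bound the regret in terms of $\sum_t\|\h_t\|^2$, which a MetaGrad-style argument does without optimism. We add two base learners whenever this sum quadruples. This lets every learning rate stay fixed, and it removes both the need to know $T$ and the iterated logarithms.
\end{itemize}

\begin{table}[t]
\centering
\caption{Constructions for universal gradient-variation regret. All use one gradient per round and $\O(\log T)$ base learners, and all attain the two logarithmic rates. The first three rows treat $\log\log T$ as a constant.}
\label{tab:main}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lccccll}
\toprule
Method & Convex & Smooth on & RVU & Anytime & Meta algorithm & Base analyses\\
\midrule
\textsf{UniGrad++.Correct} & $\sqrt{V_T\log V_T}$ & $\X$ & yes & no & two optimistic layers & three, optimistic\\
\textsf{UniGrad++.Bregman} & $\sqrt{V_T}$ & $\X_+$ & no & by a variant & optimistic, varying rates & three, optimistic\\
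\citet{YuZhao26} & $\sqrt{V_T}$ & $\X$ & yes & no & optimistic, varying rates & three, optimistic\\
\midrule
Theorem~\ref{thm:main} & $\sqrt{V_T}$ & $\X$ & yes & yes & Prod, fixed rates & one, not optimistic\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:method} develops the algorithm and states its guarantee. Section~\ref{sec:implications} records some consequences. Section~\ref{sec:discussion} compares the proofs and attributes the borrowed ideas, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the whole proof of the theorem.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean, $\|\x\|_Q^2=\x^\top Q\x$, and $\Pi_\X$ is the Euclidean projection onto $\X$. We fix any $\x_0\in\X$ and write $\g_0=\mathbf 0$ and $\g_t=\nabla f_t(\x_t)$. The empirical gradient variation and the movement of the decisions are
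\[
  \Vb_T\triangleq\sumT\|\g_t-\g_{t-1}\|^2,\qquad S_T\triangleq\sumT\|\x_t-\x_{t-1}\|^2 .
\]

\subsection{Problem Setup}
After playing $\x_t$, the learner observes only $\g_t$. The function classes are those of \citet{ZYYZ25}.

\begin{definition}[Strong Convexity]
\label{def:sc}
We call $f$ $\lambda$-strongly convex if, for all $\x,\uu\in\X$,
$f(\x)-f(\uu)\le\inner{\nabla f(\x)}{\x-\uu}-\frac\lambda2\|\x-\uu\|^2$.
\end{definition}

\begin{definition}[Exp-Concavity]
\label{def:exp}
We call $f$ $\alpha$-exp-concave if, for all $\x,\uu\in\X$,
$f(\x)-f(\uu)\le\inner{\nabla f(\x)}{\x-\uu}-\frac\alpha2\inner{\nabla f(\x)}{\x-\uu}^2$.
\end{definition}

Functions of either kind are convex.

\subsection{Assumptions and Normalization}

\begin{assumption}[Boundedness]
\label{as:bounded}
The learner knows $D,G>0$ such that $\X$ has diameter at most $D$ and $\|\nabla f_t\|\le G$ on $\X$ for every $t$.
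\end{assumption}

\begin{assumption}[Smoothness over $\X$]
\label{as:smooth}
Every $\nabla f_t$ is $L$-Lipschitz on $\X$. The learner need not know $L$.
\end{assumption}

Replace $\X$ by $\X/(8D)$ and $f_t$ by $\x\mapsto f_t(8D\x)/(64GD)$. This changes the quantities of interest as follows:
\begin{equation}
\label{eq:scaling}
  (\Reg_T,\ V_T,\ L,\ \lambda,\ \alpha)\ \longmapsto\
  \Big(\frac{\Reg_T}{64GD},\ \frac{V_T}{64G^2},\ \frac{LD}{G},\ \frac{\lambda D}{G},\ 64GD\alpha\Big).
\end{equation}
The algorithm runs on the rescaled problem. Hence \emph{we assume $D=G=\frac18$}, except in the statement of Theorem~\ref{thm:main} and the remarks after it.

\section{Method: Online Ensemble with a Gradient-Step Expert}
\label{sec:method}

\subsection{Requirement on the Feedback}
If a standard universal ensemble is fed vectors $\h_t$ in place of gradients, its regret bounds depend on the horizon through
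\[
  H_t\triangleq1+\sum_{j=1}^t\|\h_j\|^2,\qquad H_0=1.
\]
The choice $\h_t=\g_t$ is not good enough, since a fixed nonzero linear loss has $V_T=0$ and $H_T=\Theta(T)$. We need feedback that still upper bounds the regret and that makes $H_T=\O(1+\Vb_T)$.

In round $t$, base learners $i=1,\dots,N_t$ propose points $\x_{t,i}\in\X$. We add an expert $0$, whose proposal may lie outside $\X$. Given positive weights $w_{t,i}$, the learner plays
\begin{equation}
\label{eq:decision}
  \x_t=\Pi_\X\left[\frac{\sum_{i=0}^{N_t}w_{t,i}\,\x_{t,i}}{\sum_{i=0}^{N_t}w_{t,i}}\right],
  \qquad\text{where }\ \x_{t,0}\triangleq\x_{t-1}-\g_{t-1}.
\end{equation}
After observing $\g_t$, it forms the feedback
\begin{equation}
\label{eq:feedback}
  \h_t\triangleq\p_t+\g_t-\g_{t-1},
  \qquad\text{where }\ \p_t\triangleq\frac1{w_{t,0}}\sum_{i=1}^{N_t}w_{t,i}(\x_{t,i}-\x_t).
\end{equation}
When the projection is inactive, $\p_t=\x_t-\x_{t,0}$, and $\h_t=\g_t+\x_t-\x_{t-1}$ is the corrected gradient of \citet{YuZhao26}. Otherwise $\h_t$ also contains an outward normal to $\X$ at $\x_t$. This normal can cancel a gradient that pushes against the boundary, and it can only increase the linearized regret.

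\begin{lemma}[Validity of the Feedback]
\label{lem:valid}
If the weights in round $t$ are positive, then $\|\p_t\|\le\frac14$, $\|\h_t\|\le\frac12$, and
\begin{equation}
\label{eq:valid}
  \inner{\g_t+\x_t-\x_{t-1}}{\x_t-\uu}\le\inner{\h_t}{\x_t-\uu}\qquad\text{for all }\uu\in\X .
\end{equation}
\end{lemma}

\subsection{Meta Algorithm: Prod with Fixed Learning Rates}
Round $t$ belongs to \emph{epoch} $k\ge0$ if $4^k\le H_{t-1}<4^{k+1}$. Since $\|\h_t\|\le\frac12$, no epoch is skipped. In the first round of epoch $k$, two base learners join, each with learning rate $\eta_i=2^{-k}$ and weight $1$. They are never removed or restarted. Expert $0$ starts in round $1$ with $\eta_0=1$ and weight $1$. All weights follow the Prod rule
\begin{equation}
\label{eq:prod}
  w_{t+1,i}=w_{t,i}(1+\eta_i r_{t,i}),\qquad
  r_{t,0}\triangleq\inner{\h_t}{\p_t},\qquad
  r_{t,i}\triangleq\inner{\h_t}{\x_t-\x_{t,i}}\quad(i\ge1).
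\end{equation}
The vector $\p_t$ was defined so that this update conserves $\sum_i w_{t,i}/\eta_i$, which limits every weight.

\begin{lemma}[Weight Bound]
\label{lem:weight}
For all $t\ge1$ and $0\le i\le N_t$, we have $|r_{t,i}|\le\frac12$ and $0<w_{t+1,i}\le4\eta_i\sqrt{H_t}$.
\end{lemma}

If $\h_t$ is much longer than $\g_t-\g_{t-1}$, then $r_{t,0}$ is close to $\|\h_t\|^2$. A large excess of $H_T$ over $\Vb_T$ would thus make the weight of expert $0$ exponentially large. Lemma~\ref{lem:weight} rules this out, which gives the key estimate.

\begin{lemma}[Small Feedback]
\label{lem:small}
For every $T$, we have $H_T\le7+2\Vb_T$.
\end{lemma}

\subsection{Base Learners: Follow the Leader}
The two learners that join in an epoch are of different \emph{types}. A type specifies matrices $Q_t$ and, for the analysis, a number $\rho$:
\[
  \text{type sc:}\quad Q_t=\|\h_t\|^2I,\ \ \rho=1;\qquad\qquad
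  \text{type exp:}\quad Q_t=\h_t\h_t^\top,\ \ \rho=d .
\]
A learner $i$ that joined in round $s$ uses the matrices of its type and proposes
\begin{equation}
\label{eq:ftl}
  \x_{t,i}=\argmin_{\x\in\X}\Big\{\|\x-\x_0\|^2+\sum_{j=s}^{t-1}\ell_{j,i}(\x)\Big\},\qquad
  \ell_{j,i}(\x)\triangleq\eta_i\inner{\h_j}{\x-\x_j}+\eta_i^2\|\x-\x_j\|_{Q_j}^2 .
\end{equation}
This costs one projection onto $\X$, in the Euclidean norm for type sc and in a matrix norm for type exp. Convex functions need no learner of their own.

\begin{lemma}[Linearized Regret]
\label{lem:linear}
For every $T$, every $\uu\in\X$, every $\eta\in\{1,\frac12,\frac14,\dots\}$, and both types,
\begin{align}
  \sumT\inner{\h_t}{\x_t-\uu}&\le12\sqrt{H_T},\label{eq:lin-a}\\
  \sumT\Big(\inner{\h_t}{\x_t-\uu}-\eta\|\x_t-\uu\|_{Q_t}^2\Big)&\le\frac{8+2\rho\log H_T}{\eta}.\label{eq:lin-b}
\end{align}
\end{lemma}

\subsection{Overall Algorithm and Regret Guarantee}

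\begin{algorithm}[t]
\caption{Online ensemble with a gradient-step expert (rescaled so that $D=G=\frac18$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\x_0\in\X$, $\g_0=\mathbf 0$, $H_0=1$, and $w_{1,0}=\eta_0=1$
\FOR{$t=1,2,\dots$}
  \STATE If round $t$ starts epoch $k$, add one base learner of each type, with rate $2^{-k}$ and weight $1$
  \STATE Compute the proposals \eqref{eq:ftl}, play $\x_t$ from \eqref{eq:decision}, and observe $\g_t$
  \STATE Form $\h_t$ by \eqref{eq:feedback}, set $H_t=H_{t-1}+\|\h_t\|^2$, and update the weights by \eqref{eq:prod}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} collects the steps. Curvature pays for the quadratic term in \eqref{eq:lin-b}, so Lemmas~\ref{lem:valid} and~\ref{lem:linear} bound the regret in terms of $H_T$. Smoothness is not needed yet.

\begin{lemma}[Regret in Terms of the Feedback]
\label{lem:regret}
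For convex functions,
\begin{equation}
\label{eq:reg-cvx}
  \Reg_T\le13\sqrt{H_T}-\tfrac12S_T .
\end{equation}
Moreover, $\Reg_T\le(1+\frac2\lambda)(9+2\log H_T)$ for $\lambda$-strongly convex functions, and $\Reg_T\le(1+\frac8\alpha)(9+2d\log H_T)$ for $\alpha$-exp-concave functions.
\end{lemma}

Lemma~\ref{lem:small} and one use of smoothness now give the main result, which we state in the original units.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:smooth} hold, and put $\Gamma_T\triangleq2+\sqrt{V_T}/G+(LD/G)^2$. There is a numerical constant $C$ such that, for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
  \Reg_T\le C\cdot
  \begin{cases}
    \big(GD+\frac{G^2}{\lambda}\big)\log\Gamma_T, & \text{if $f_1,\dots,f_T$ are $\lambda$-strongly convex},\\[1mm]
    d\big(GD+\frac1\alpha\big)\log\Gamma_T, & \text{if $f_1,\dots,f_T$ are $\alpha$-exp-concave},\\[1mm]
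    GD\,\Gamma_T, & \text{if $f_1,\dots,f_T$ are convex}.
  \end{cases}
\]
The algorithm is given only $\X$, $D$, and $G$. In round $t$ it queries one gradient and maintains at most $2+\log_2t$ base learners.
\end{theorem}

\begin{remark}[Strength of the Statement]
\citet{ZYYZ25} regard $G,D,L$ as constants, take $\alpha,\lambda\le1$, and suppress additive terms that do not depend on $V_T$. In that notation the three bounds are $\O(\frac1\lambda\log V_T)$, $\O(\frac d\alpha\log V_T)$, and $\O(\sqrt{V_T})$. Assumption~\ref{as:smooth} is the weakest of their smoothness assumptions. Algorithm~\ref{alg:main} therefore attains the guarantees that their Theorems~1--4 and their anytime Theorem~8 establish for five different algorithms.
\end{remark}

\begin{remark}[Dependence on $L$]
The convex bound is of order $D\sqrt{V_T}+GD+L^2D^3/G$. If $L$ is known, running the algorithm with $G+LD$ in place of $G$ turns this into $D\sqrt{V_T}+GD+LD^2$.
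\end{remark}

\section{Implications and Applications}
\label{sec:implications}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Implications to Small-Loss and Gradient-Variance Bounds}
Any bound on $H_T$ can be inserted into Lemma~\ref{lem:regret}. Let $W_T=\min_{\boldsymbol\mu}\sumT\|\g_t-\boldsymbol\mu\|^2$. Then $\Vb_T\le1+4W_T$, so Lemma~\ref{lem:small} gives $H_T\le9+8W_T$.

Next, suppose that $\|\nabla f_t(\x)\|^2\le4L(f_t(\x)-f_t^\star)$ on $\X$ for some numbers $f_t^\star$, and let $F_T=\min_{\x\in\X}\sumT(f_t(\x)-f_t^\star)$. Then $\Vb_T\le4\sumT\|\g_t\|^2\le16L(F_T+\Reg_T)$. Lemma~\ref{lem:small} and \eqref{eq:reg-cvx} give $H_T\le7+32LF_T+416L\sqrt{H_T}$, so $H_T=\O(1+F_T)$.

The three rates thus hold with $W_T$ or $F_T$ in place of $V_T$, as in Corollary~2 of \citet{ZYYZ25}.

\subsection{Application to Online Games}
Lemma~\ref{lem:small} and \eqref{eq:reg-cvx} give the RVU property in the Euclidean norm:
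\begin{equation}
\label{eq:rvu}
  \Reg_T\le13\sqrt{7+2\Vb_T}-\tfrac12S_T\le39+13\sumT\|\g_t-\g_{t-1}\|^2-\frac12\sumT\|\x_t-\x_{t-1}\|^2 .
\end{equation}
Consider a convex--concave zero-sum game on compact convex sets, with a payoff whose gradient is Lipschitz. Let both players run Algorithm~\ref{alg:main}, and let $S$ be the sum of their movements. Each player has $\Vb_T=\O(1+S)$. By the first inequality in \eqref{eq:rvu}, their regrets sum to at most $\O(\sqrt{1+S})-\Omega(S)$, which is bounded above by a constant. Against an arbitrary opponent, Lemma~\ref{lem:regret} with $H_T\le1+T$ gives $\O(\sqrt T)$ regret, and $\O(\log T)$ under strong convexity. These match the guarantees of \citet{YuZhao26} for games.

\section{Discussions}
\label{sec:discussion}

\subsection{Comparison with Existing Proofs}
The proof of the optimal one-gradient result in \citet[Theorem~4]{ZYYZ25} has four ingredients. \citet{YuZhao26} improve the last one and keep the optimistic ensemble from which the first three arise.
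\begin{itemize}
  \item \textbf{Meta regret.} The earlier proof quotes the optimistic second-order bound of \citet[Theorem~3.4]{Wei16}, which concerns time-varying learning rates. Its anytime version quotes a further result. Here the meta analysis is the conservation identity behind Lemma~\ref{lem:weight}.
  \item \textbf{Base regret.} The earlier proof analyzes three optimistic algorithms, and the exp-concave case quotes a matrix inequality for gradient differences from \citet{Chiang12}. Here one follow-the-leader computation covers all classes.
  \item \textbf{Variation of the surrogates.} An optimistic base learner pays for the gradient variation of its surrogate losses. This has to be bounded and cancelled separately for each class. The step does not occur here.
  \item \textbf{From $\Vb_T$ to $V_T$.} We use the negative movement term of \citet{YuZhao26}. The conversion is made once, through the convex bound, and the resulting estimate of $H_T$ serves all classes.
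\end{itemize}

\subsection{Origins of the Techniques}
The surrogate losses, and the use of one learner per learning rate, come from MetaGrad \citep{MetaGrad}. The type-sc surrogate is due to \citet{Maler}, and its gradient-norm form to \citet{UFO}. Prod is due to \citet{CMS07}, and its multi-rate form with a conserved sum to \citet{GSV14}. The log-determinant argument is that of \citet{HAK07}. Growing pools of experts appear in \citet{MM17}, \citet{MKV19}, and the anytime method of \citet{ZYYZ25}.

The closest precedent for Lemma~\ref{lem:small} is \citet{Cutkosky19}, who obtains optimistic bounds by subtracting a learned multiple of a hint from the decision and uses the same polarization identity; see also \citet{BCKP20}. Those works use the gain on the hint to offset regret. We place that gain inside the conserved sum, where it bounds the size of the feedback itself. Correcting a gradient by a normal vector is in the spirit of \citet{CO18}. The term $\x_t-\x_{t-1}$ in \eqref{eq:valid} and its telescoping are from \citet{YuZhao26}. The observation that nonnegative regret bounds the movement is familiar from games \citep{APFS22}.

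\section{Conclusion}
\label{sec:conclusion}
Universal gradient-variation regret follows from an ordinary universal ensemble once a gradient-step expert keeps its feedback small. We have not revisited the results of \citet{ZYYZ25} on the stochastically extended adversarial model. Our analysis, like theirs, assumes exact projections. Since \eqref{eq:feedback} divides by a weight that may be small, the effect of inexact projections deserves study. It would also be interesting to combine the extra expert with the single-learner method of \citet{Yang27}.

\appendix

\section{Omitted Proofs for Section~\ref{sec:method}}
\label{app:proofs}
Recall that $D=G=\frac18$. We use first-order optimality over a convex set, and the inequalities $\log x\le x-1$ for $x>0$ and $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$.

\subsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
Let $\y$ be the point that is projected in \eqref{eq:decision}. Then $\y-\x_t$ is a positive multiple of
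\[
  \p_t-(\x_t-\x_{t,0})=\h_t-(\g_t+\x_t-\x_{t-1}).
\]
So the optimality condition $\inner{\y-\x_t}{\x_t-\uu}\ge0$ is exactly \eqref{eq:valid}. Now let $\uu\in\X$ be the weighted mean of $\x_{t,1},\dots,\x_{t,N_t}$. Then $\uu-\x_t$ is a positive multiple of $\p_t$, and the same condition reads $\|\p_t\|^2\le\inner{\x_t-\x_{t,0}}{\p_t}$. Hence $\|\p_t\|\le\|\x_t-\x_{t,0}\|\le D+G=\frac14$ and $\|\h_t\|\le\|\p_t\|+2G\le\frac12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weight}}
\begin{proof}
If the weights in round $t$ are positive, Lemma~\ref{lem:valid} gives $|r_{t,i}|\le\frac18$, so by induction they stay positive. By the definition of $\p_t$, we have $\sum_{i=0}^{N_t}w_{t,i}r_{t,i}=0$. Thus $\sum_iw_{t,i}/\eta_i$ is unchanged by the update \eqref{eq:prod}, and it grows by $1/\eta_i$ when learner $i$ joins. For $t$ in epoch $k$, this gives
\[
  \sum_{i=0}^{N_t}\frac{w_{t+1,i}}{\eta_i}=1+2\sum_{j=0}^k2^j<4\cdot2^k\le4\sqrt{H_t}.\qedhere
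\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}
\begin{proof}
Since $\h_t-\p_t=\g_t-\g_{t-1}$, we have $2r_{t,0}=\|\h_t\|^2+\|\p_t\|^2-\|\g_t-\g_{t-1}\|^2$. Since $\|\h_t\|\le\frac12$, we have $2r_{t,0}^2\le\|\p_t\|^2$. Therefore $2\log(1+r_{t,0})\ge\|\h_t\|^2-\|\g_t-\g_{t-1}\|^2$. Summing over $t$ and using Lemma~\ref{lem:weight},
\[
  H_T-1-\Vb_T\le2\log w_{T+1,0}\le\log(16H_T)\le\log32+\tfrac12H_T-1 .
\]
The claim follows because $2\log32<7$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}
\begin{proof}
Fix a base learner $i$ that joins in round $s$, and a round $\tau\ge s$. Write $\eta=\eta_i$, $\ell_t=\ell_{t,i}$, and $\z_t=\x_{t,i}$. The joining rule ensures $\eta^2H_{s-1}\ge1$.

\medskip\noindent\textbf{Meta Regret Analysis.}
Both types satisfy $Q_t\succeq\h_t\h_t^\top$, so $-\ell_t(\z_t)\le\eta r_{t,i}-\eta^2r_{t,i}^2\le\log(1+\eta r_{t,i})$. By Lemma~\ref{lem:weight},
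\begin{equation}
\label{eq:meta}
  -\sum_{t=s}^\tau\ell_t(\z_t)\le\log w_{\tau+1,i}\le\log4+\tfrac12\log(\eta^2H_\tau).
\end{equation}

\medskip\noindent\textbf{Base Regret Analysis.}
The quadratic $\Phi_t(\x)=\|\x-\x_0\|^2+\sum_{j=s}^t\ell_j(\x)$ has Hessian $2A_t$, where $A_t=I+\eta^2\sum_{j=s}^tQ_j$. Expand it at $\z_t$, which minimizes $\Phi_{t-1}$ over $\X$. For every $\x\in\X$,
\begin{equation}
\label{eq:step}
  \Phi_t(\x)-\Phi_{t-1}(\z_t)-\ell_t(\z_t)\ge\inner{\nabla\ell_t(\z_t)}{\x-\z_t}+\|\x-\z_t\|_{A_t}^2\ge-\tfrac14\|\nabla\ell_t(\z_t)\|_{A_t^{-1}}^2 .
\end{equation}
The gradient $\nabla\ell_t(\z_t)=\eta\h_t+2\eta^2Q_t(\z_t-\x_t)$ has length at most $2\eta\|\h_t\|$. For type exp it is parallel to $\h_t$, and for type sc the matrix $A_t$ is a multiple of $I$. In both cases,
\[
  \tfrac14\|\nabla\ell_t(\z_t)\|_{A_t^{-1}}^2\le\eta^2\|\h_t\|_{A_t^{-1}}^2=\frac\rho d\tr\big(I-A_t^{-1}A_{t-1}\big)\le\frac\rho d\log\frac{\det A_t}{\det A_{t-1}},
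\]
where the last step applies $1-x\le-\log x$ to the positive eigenvalues of $A_t^{-1}A_{t-1}$. Take $\x=\z_{t+1}$ in \eqref{eq:step} and sum over $t$. We have $\Phi_{s-1}(\z_s)=0$, $\Phi_\tau(\z_{\tau+1})\le\Phi_\tau(\uu)$, $A_{s-1}=I$, and $A_\tau\preceq(1+\eta^2H_\tau-\eta^2H_{s-1})I\preceq\eta^2H_\tau I$. Hence
\begin{equation}
\label{eq:base}
  \sum_{t=s}^\tau\big(\ell_t(\z_t)-\ell_t(\uu)\big)\le D^2+\rho\log(\eta^2H_\tau).
\end{equation}

\medskip\noindent\textbf{Overall Regret Analysis.}
Add \eqref{eq:meta} and \eqref{eq:base} and divide by $\eta$ to get
\begin{equation}
\label{eq:interval}
  \sum_{t=s}^\tau\Big(\inner{\h_t}{\x_t-\uu}-\eta\|\x_t-\uu\|_{Q_t}^2\Big)\le\frac{2+2\rho\log(\eta^2H_\tau)}{\eta}.
\end{equation}
Apply this to the type-sc learner that joins in epoch $k$, with $\tau$ in the same epoch. Then $\eta^2H_\tau\le5$, so
\begin{equation}
\label{eq:epoch}
  \sum_{t=s}^\tau\inner{\h_t}{\x_t-\uu}\le\frac{5D^2+2+2\log5}{\eta}\le6\cdot2^k .
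\end{equation}
Summing \eqref{eq:epoch} over the epochs that meet $\{1,\dots,T\}$, all of which have $2^k\le\sqrt{H_T}$, proves \eqref{eq:lin-a}.

For \eqref{eq:lin-b}, let $\eta=2^{-k}$. By \eqref{eq:epoch}, the rounds in epochs $0,\dots,k-1$ contribute at most $6\cdot2^k=6/\eta$. By \eqref{eq:interval} with $\tau=T$, the remaining rounds, if any, contribute at most $(2+2\rho\log H_T)/\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\begin{proof}
Let $\uu$ minimize $\sumT f_t$ over $\X$, and put
\[
  a_t=\inner{\g_t}{\x_t-\uu},\qquad b_t=\inner{\x_t-\x_{t-1}}{\x_t-\uu},\qquad c_t=\inner{\h_t}{\x_t-\uu}.
\]
Lemma~\ref{lem:valid} gives $a_t+b_t\le c_t\le\frac12$. Summing the identity $2b_t=\|\x_t-\x_{t-1}\|^2+\|\x_t-\uu\|^2-\|\x_{t-1}-\uu\|^2$ gives $\sum_tb_t\ge\frac12S_T-1$.

For \emph{convex} functions, $\Reg_T\le\sum_ta_t\le\sum_tc_t+1-\frac12S_T$, and \eqref{eq:lin-a} yields \eqref{eq:reg-cvx}.

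For \emph{$\lambda$-strongly convex} functions, take type sc and the largest $\eta\in\{1,\frac12,\dots\}$ with $\eta\le\lambda$. Then $\eta Q_t\preceq\frac\lambda2I$, and Definition~\ref{def:sc} gives
\[
  c_t-\eta\|\x_t-\uu\|_{Q_t}^2\ge f_t(\x_t)-f_t(\uu)+b_t .
\]

For \emph{$\alpha$-exp-concave} functions, take type exp and the largest $\eta\in\{1,\frac12,\dots\}$ with $\eta\le\alpha/4$. The map $c\mapsto c-\eta c^2$ is increasing for $c\le\frac12$. Using $(a_t+b_t)^2\le2a_t^2+2b_t^2$ and Definition~\ref{def:exp}, we get
\[
  c_t-\eta\|\x_t-\uu\|_{Q_t}^2=c_t-\eta c_t^2\ge a_t+b_t-\eta(a_t+b_t)^2\ge f_t(\x_t)-f_t(\uu)+b_t-2b_t^2 .
\]

Since $2\sum_tb_t^2\le2D^2S_T\le\frac12S_T$, we have $\sum_t(b_t-2b_t^2)\ge-1$. In both cases, \eqref{eq:lin-b} therefore gives $\Reg_T\le(9+2\rho\log H_T)/\eta$. Finally, $1/\eta\le1+2/\lambda$ in the first case and $1/\eta\le1+8/\alpha$ in the second.
\end{proof}

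\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We work in the rescaled problem, and we may assume $\Reg_T\ge0$. The functions are convex in all three cases, so \eqref{eq:reg-cvx} gives $S_T\le26\sqrt{H_T}$. Inserting $\nabla f_{t-1}(\x_t)$ between $\g_t$ and $\g_{t-1}$ for $t\ge2$ and using Assumption~\ref{as:smooth} gives $\Vb_T\le G^2+2V_T+2L^2S_T$. By Lemma~\ref{lem:small},
\[
  H_T\le8+4V_T+104L^2\sqrt{H_T},\qquad\text{and hence}\qquad\sqrt{H_T}\le3+2\sqrt{V_T}+104L^2 .
\]
Substituting this into Lemma~\ref{lem:regret} and undoing the rescaling \eqref{eq:scaling} proves the three bounds. In a round $t$ of epoch $k$ there are $2k+2$ base learners, and $4^k\le H_{t-1}\le t$.
\end{proof}

\end{document}
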